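# ON FENCHEL DUAL SCHEMES WITHOUT STRICT CONVEXITY IN PROBLEMS WITH ONE SMOOTH CONTROL CONSTRAINT

Claude

*Autonomous unpublished manuscript*

Dual maximizing sequences are studied for stable convex control problems with a linear evolution system, state-space constraints and one differentiable control constraint $d(t,w(t))\le L$. The control cost is supposed to be aligned with $d$, for instance a nondecreasing function of $d$. The adjoint trajectories of all maximizing sequences are shown to converge weakly if and only if the optimal value is differentiable in $L$, hence for all but countably many $L$. Under a Slater condition the convergence is strong in problems of Bolza and in a parabolic problem in at most three space dimensions. Suppose that, in such a problem of Bolza, the initial state is fixed and the constraint bounds a strongly convex control cost with Lipschitz gradient. Then for almost every $L$ a duality gap $\rho$ gives an $L^q$ error $O(\rho^{1/(4q)})$, $1\le q<\infty$, and this exponent is optimal.

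## 0. INTRODUCTION

A convex control problem can be dualized by perturbing its system equation either in a state space $V$ or in the control space $W$. The first dual, $(\mathscr D')$, is convenient for computation but often has no solution. The second, $(\tilde{\mathscr D})$, is solvable under a stability condition, and its solutions are the Kuhn–Tucker vectors. Let $\Pi_1$ be the control-to-state map. Outrata and Jarušek [12, Prop. 2.4] proved that every maximizing sequence $\{p_i^*\}$ of $(\mathscr D')$ satisfies

$$\Pi_1^*p_i^*\to\hat v^*\quad\text{weakly in }W^*,\tag{0.1}$$

where $\hat v^*$ solves $(\tilde{\mathscr D})$. They assumed stability, a density condition, and strict convexity of the cost of $(\tilde{\mathscr D})$.

In the applications of [12], strict convexity comes from the conjugate of the control cost. If the control region has a boundary point, however, this conjugate is affine on a half-line. With control and state-space constraints acting together, (0.1) can indeed fail.

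Adjoint arcs of bounded variation for such problems go back to [13], and dual approximations are analysed in [7]. The regularity and stability theory of multipliers in [6], [3] requires smooth data and independence of the active constraints. Alternatively, one can obtain uniqueness by a generic perturbation [1], and sharp bounds for near-maximizers under Gaussian perturbations are given in [11]. These arguments control only those functionals of the dual variable which occur as perturbations. Applied to one real parameter, they determine one number.

We show that, for evolution systems with a control constraint $d\le L$ aligned with the cost, this one number determines the whole Kuhn–Tucker vector. Our main result, Proposition 2.1, states that (0.1) then holds for all maximizing sequences *exactly when the problem is stable and its value is differentiable in $L$*. No independence of the constraints is required, and the data need only be measurable in time. The proof shows that the pointwise maximum of two multipliers is again a multiplier. Deriving uniqueness from an order structure and a single derivative is an idea known from the Ising model [10].

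Sec. 3 treats problems of Bolza under a Slater condition. There alignment can be dropped if the state-space constraint is constant in time and the system and control data are continuous, with a strictly convex control cost and bounded controls. In the aligned, strongly convex case with a fixed initial state we find the optimal rate for almost every $L$ (Propositions 3.2 and 3.3). In the norm of $W^*=L^2$ it is $\rho^{1/8}$. Sec. 4 treats a parabolic system.

We write $\delta_C$ for the indicator of a set $C$, and $\|\cdot\|_q$ for the norm of $L^q$ over $[0,1]$. Gradients and conjugates of integrands refer to the second variable. Standard convex analysis is used as in [4]. We also use the *interchange rule* [8, Thm. 2.2]: if an integrand on $[0,1]\times H$, with $H$ a separable Banach space, is jointly measurable and lower semicontinuous (l.s.c.) in the second variable, and its integral is well defined on $L^r(0,1;H)$ and not identically $+\infty$, then the infimum of the integral equals the integral of the pointwise infimum.

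## 1. THE PROBLEM AND ITS TWO DUALS

Consider the problem

$$(\mathscr P)\qquad \mathscr S(u,\Pi u)\to\inf\quad\text{subj. to }u=(w,z)\in U=W\times Z,$$

where the constraints are included in $\mathscr S$. We make the following assumptions.

(i) $W,Z$ are reflexive Banach spaces, and the Banach space $Y$ is continuously embedded in a Banach space $V$. The map $\Pi(w,z)=\Pi_1w+\Pi_2z$ is an isomorphism of $U$ onto $Y$, with inverse $y\mapsto(Dy,Py)$.

(ii) $\mathscr S:U\times V\to(-\infty,+\infty]$ is convex and l.s.c., and $\mathscr S(u,\Pi u)<\infty$ for some $u$.

(iii) There is $\varrho_0>0$ such that, for every $c$, the set of all $u$ with $\mathscr S(u,\Pi u-p)\le c$ for some $\|p\|_V\le\varrho_0$ is bounded.

This covers the setting of [12, Sec. 2], whose space $V_1$ is our $V$. The extremal-value functionals of the two perturbations are

$$\phi(p)=\inf_{u}\mathscr S(u,\Pi u-p),\qquad h(v)=\inf_{y\in Y}\mathscr S(Dy+v,Py,y)=\phi(\Pi_1v).\tag{1.1}$$

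Taking convex combinations with a feasible point shows that (iii) holds for every $\varrho_0$. By weak compactness, the infima are attained and $\phi,h$ are proper, convex and l.s.c. The dual problems are

$$(\mathscr D')\quad-\phi^*(p^*)=-\mathscr S^*(\Pi^*p^*,-p^*)\to\sup,\qquad\qquad(\tilde{\mathscr D})\quad-h^*(v^*)\to\sup,$$

over $V^*$ and $W^*$, respectively. Both have the value $m=\min(\mathscr P)$.

Put $\rho(p^*)=\phi^*(p^*)+m\ge0$. If $\rho(p_i^*)\to0$, we call $\{\Pi_1^*p_i^*\}$ an *adjoint sequence*. The set of Kuhn–Tucker vectors is $\mathscr K=\partial h(0)$. By (1.1), a trajectory $\hat y$ is optimal and $v^*\in\mathscr K$ if and only if $(w,y)=(D\hat y,\hat y)$ minimizes

$$\mathscr S(w,Py,y)-\langle v^*,w-Dy\rangle\quad\text{over }W\times Y.\tag{1.2}$$

The stability condition (2.4a) of [12] reads

$$0\in\operatorname{int}\operatorname{dom}h.\tag{1.3}$$

We shall also use a condition of Slater type:

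(S) There is a Banach space $E$, continuously embedded in $V$, such that $\Pi_1$ maps $W$ compactly into $E$ and $\phi$ is bounded above near $0$ in $E$.

The following reduction is standard convex analysis, cf. [2].

**Proposition 1.1.** All adjoint sequences converge weakly if and only if (1.3) holds and $\mathscr K$ is a singleton. Their limit is then the element of $\mathscr K$. Condition (S) implies (1.3), and it makes every adjoint sequence relatively compact in norm.

*Proof.* The convex function $g(v^*)=\inf\{\phi^*(p^*)\mid\Pi_1^*p^*=v^*\}$ has the conjugate $\phi^{**}\circ\Pi_1=h$. As $W$ is reflexive, $h^*$ is the l.s.c. hull of $g$ in the norm topology. Thus every adjoint sequence minimizes $h^*$, and every minimizing sequence of $h^*$ differs from an adjoint sequence by a sequence tending to zero in norm.

Under (1.3), $h$ is continuous at $0$. Hence the level sets of $h^*$ are bounded, and the weak cluster points of its minimizing sequences lie in $\mathscr K$. This proves sufficiency.

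Conversely, suppose that all minimizing sequences of $h^*$ converge weakly. Interlacing two of them shows that $\mathscr K$ is a singleton. Moreover, some set $\{h^*\le-m+\delta\}$, $\delta>0$, must be bounded. By convexity $h^*$ then grows at least linearly, so $h=h^{**}$ is finite near $0$.

Finally, (S) gives (1.3) by (1.1). It also gives $c\|p^*\|_{E^*}\le\phi^*(p^*)+C$ with $c>0$, and $\Pi_1^*:E^*\to W^*$ is compact. □

This contains [12, Prop. 2.4], without the density condition. The real difficulty is to decide when $\mathscr K$ is a singleton. Consider, for example,

$$\int_0^1(\tfrac12w^2-2x)\,dt\to\inf\quad\text{subj. to }\dot x=w,\quad x(0)=0,\quad x(t)\le\tfrac14-t,\quad\tfrac12w^2\le L,\tag{1.4}$$

with $L=\frac12$. The control $\hat w(t)=\max\{-2t,-1\}$ is feasible, and its trajectory $\hat x$ lies on the boundary for $t\ge\frac12$. Take $v^*(t)=-2t$ or $v^*=\hat w$. In both cases $\hat w(t)$ minimizes $\frac12w^2-v^*(t)w$ over $[-1,1]$. The integral $\int_0^1(v^*\dot x-2x)\,dt$ equals $-2x(1)$ in the first case and $-x(1)-2\int_{1/2}^1x\,dt$ in the second, so $\hat x$ minimizes it. By (1.2), both functions are Kuhn–Tucker vectors, and some adjoint sequence diverges. We shall see that such values of $L$ are exceptional.

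## 2. KUHN–TUCKER VECTORS OF EVOLUTION SYSTEMS

We now let the problem depend on a real parameter $L$ and require it to be of first order in time.

(i) $W=L^r(0,1;H)$, where $1<r<\infty$ and $H$ is a separable Hilbert space. The elements of $Y$ are continuous $H$-valued functions on $[0,1]$. For $y\in Y$ and every real Lipschitz function $\theta$,

$$\theta y\in Y,\qquad D(\theta y)=\theta Dy+\dot\theta y,\qquad P(\theta y)=\theta(0)Py.\tag{2.1}$$

(ii) For $y\in Y$, the cost is

$$\mathscr S_L(w,z,y)=\int_0^1[F_L(t,w(t))+G(t,y(t))]\,dt+\delta_\varkappa(z)+G_1(y(1)),\tag{2.2}$$

where $F_L(t,w)=f(t,w)$ if $d(t,w)\le L$, and $F_L(t,w)=+\infty$ otherwise. The set $\varkappa$ is convex. The functions $G(t,\cdot)$ and $G_1$ are convex with values in $(-\infty,+\infty]$, and $G(\cdot,y(\cdot))$ is measurable with integrable negative part.

(iii) The real functions $f,d$ are measurable in $t$, and convex, continuous and Gâteaux differentiable in $w$. For $w\in W$, the function $f(\cdot,w(\cdot))$ is integrable.

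(iv) The assumptions of Sec. 1 hold for all $L\ge L_0$.

The optimal value $m(L)$ is then finite and convex on $[L_0,\infty)$. Fix $L>L_0$, an optimal trajectory $\hat y$ with control $\hat w=D\hat y$, and a control $w_0$ feasible for $L_0$. Put

$$\nu(t)=\nabla d(t,\hat w(t)),\qquad\Gamma(y)=\int_0^1G(t,y(t))\,dt+\delta_\varkappa(Py)+G_1(y(1)).$$

Where $d(t,\hat w(t))=L$, convexity gives $\langle\nu,\hat w-w_0\rangle\ge L-L_0$. In particular $\nu\ne0$ there.

**Lemma 2.1.** An element $v^*\in W^*$ belongs to $\mathscr K$ if and only if the following two conditions hold.

(a) There is a function $\lambda\ge0$, necessarily unique, such that

$$v^*=\nabla f(t,\hat w)+\lambda\nu,\qquad\lambda\,(d(t,\hat w)-L)=0\quad\text{a.e.}\tag{2.3}$$

(b) For every $y\in\operatorname{dom}\Gamma$, the functions

$$b=\langle v^*,y-\hat y\rangle_H,\qquad a=\langle v^*,D(y-\hat y)\rangle_H+G(t,y)-G(t,\hat y)\tag{2.4}$$

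satisfy, after a change of $b$ on a null set,

$$b(t)-b(s)\le\int_s^ta\quad(0<s<t<1),\qquad b(0+)\le0,\qquad b(1-)\ge G_1(\hat y(1))-G_1(y(1)).\tag{2.5}$$

*Proof.* The minimization (1.2) separates into one over $w$ and one over $y$. By the interchange rule and the Lagrange multiplier rule, $\hat w$ solves the first exactly when (a) holds. The second is the minimization of $\Gamma(y)+\langle v^*,Dy\rangle$.

Suppose that $\hat y$ solves it. Compare $\hat y$ with $\hat y+\theta(y-\hat y)$, where $\theta$ is Lipschitz and $0\le\theta\le1$. Convexity and (2.1) give

$$\int_0^1(\theta a+\dot\theta b)\,dt+\theta(1)\,[G_1(y(1))-G_1(\hat y(1))]\ge0.\tag{2.6}$$

Functions $\theta$ with compact support show that $b-\int_0^ta$ has a nonincreasing representative. The choices $\theta=(1-t/\varepsilon)^+$ and $\theta=(1-(1-t)/\varepsilon)^+$, with $\varepsilon\to0$, give the endpoint inequalities. Conversely, (2.5) implies (2.6) for $\theta\equiv1$, which is the required minimality. □

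We call $\lambda$ the *multiplier* of $v^*$.

**Lemma 2.2.** Under (1.3), all multipliers are integrable, and

$$-\partial m(L)=\Big\{\int_0^1\lambda\,dt\ \Big|\ \lambda\text{ is the multiplier of some }v^*\in\mathscr K\Big\}.$$

*Proof.* For $v^*\in\mathscr K$ put

$$\psi_t(s)=\inf\{f(t,w)-\langle v^*(t),w\rangle\mid d(t,w)\le s\}.$$

This function is convex and nonincreasing in $s$. Its subgradients at $L$ are the negatives of the Lagrange multipliers of the pointwise problem. As $\lambda(t)$ is the only such multiplier, $\psi_t'(L)=-\lambda(t)$.

The difference quotients at $L$, for $s\ge L_0$, have modulus at most $(\psi_t(L_0)-\psi_t(L))/(L-L_0)$. Inserting $w_0(t)$ shows that this bound is integrable. Hence $\lambda\in L^1$, and $\Psi(s)=\int_0^1\psi_t(s)\,dt$ satisfies $\Psi'(L)=-\int\lambda$. Since $\hat y$ minimizes $\Gamma(y)+\langle v^*,Dy\rangle$,

$$m(s)-m(L)\ge\Psi(s)-\Psi(L)\ge-(s-L)\int_0^1\lambda\,dt.$$

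This proves one inclusion.

Conversely, let $-\sigma\in\partial m(L)$, and let $h_s$ be the functional $h$ for the bound $s$. The convex function $(v,s)\mapsto h_s(v)$ is bounded above for $s=L$ and small $v$, and also for $v=0$ and $s\ge L_0$. It is therefore continuous at $(0,L)$. By the Hahn–Banach theorem it has there a subgradient of the form $(v^*,-\sigma)$. Clearly $v^*\in\mathscr K$.

For $w\in W$ with $d(t,w)\le s$ a.e., use the subgradient inequality at $(w-\hat w,s)$ and take $y=\hat y$ in (1.1). This gives

$$\int_0^1[f(t,w)-\langle v^*,w\rangle]\,dt\ge\Psi(L)-\sigma(s-L).$$

By the interchange rule, $\Psi(s)\ge\Psi(L)-\sigma(s-L)$. Thus $\sigma=-\Psi'(L)=\int\lambda$. □

Let $v_1^*,v_2^*\in\mathscr K$ have multipliers $\lambda_1,\lambda_2$. Define $v^*=v_1^*$ on the set $\{\lambda_1\ge\lambda_2\}$ and $v^*=v_2^*$ elsewhere. For $y\in\operatorname{dom}\Gamma$, let $a_j,b_j$ and $a,b$ be the functions (2.4) belonging to $v_j^*$ and to $v^*$. Put $k=|a_1|+|a_2|$.

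**Lemma 2.3.** Let (1.3) hold. Suppose that for all such $v_1^*,v_2^*,y$ we have

$$b(t)-b(s)\le2\int_s^tk\qquad\text{for all }s<t\text{ outside a null set.}\tag{2.7}$$

Then $\mathscr K$ is a singleton if and only if $m$ is differentiable at $L$.

*Proof.* Necessity follows from Lemma 2.2. For sufficiency we first show that $v^*\in\mathscr K$. It satisfies (2.3) with $\lambda=\max\{\lambda_1,\lambda_2\}$.

By (2.7), $b$ has a representative which is the sum of an absolutely continuous function and a nonincreasing function. This representative is differentiable a.e., and $b(t)-b(s)\le\int_s^t\dot b$. Two a.e. differentiable functions have equal derivatives a.e. on the set where they coincide. Hence $\dot b=\dot b_1\le a_1=a$ a.e. on $\{\lambda_1\ge\lambda_2\}$, and likewise $\dot b\le a$ on the complement. The endpoint inequalities in (2.5) hold because $b$ lies between $b_1$ and $b_2$. So $v^*\in\mathscr K$ by Lemma 2.1.

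If $m'(L)$ exists, Lemma 2.2 now gives

$$\int_0^1\lambda_1\,dt=\int_0^1\max\{\lambda_1,\lambda_2\}\,dt=\int_0^1\lambda_2\,dt.$$

Hence $\lambda_1=\lambda_2$ a.e., and $v_1^*=v_2^*$. Finally, $\mathscr K\neq\emptyset$ by (1.3). □

We say that $f$ is *aligned* with $d$ at the level $L$ if, for almost every $t$,

$$d(t,w)=L\quad\Longrightarrow\quad\nabla f(t,w)\in[0,\infty)\,\nabla d(t,w).\tag{2.8}$$

This holds at every level if $f=\varphi(t,d)$ with $\varphi(t,\cdot)$ nondecreasing and differentiable. Examples are a quadratic cost $\frac12|w|^2$ with a bound on $|w|^2$, and the cost $f=0$ with any $d$. The condition is void when there is no control constraint, that is, when $d\equiv0<L$.

**Proposition 2.1.** Let (i)–(iv) hold, let $L>L_0$, and assume (2.8). Then the following statements are equivalent.

(a) For every maximizing sequence $\{p_i^*\}$ of $(\mathscr D')$, the sequence $\{\Pi_1^*p_i^*\}$ converges weakly in $W^*$.

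(b) Condition (1.3) holds and $m$ is differentiable at $L$.

In this case the limit is the unique Kuhn–Tucker vector. Under (S) the convergence is in norm.

*Proof.* By Proposition 1.1 and Lemma 2.3, it suffices to verify (2.7). Outside a null set,

$$b_j(t)\le b_j(s)+\int_s^tk\qquad(s<t,\ j=1,2).\tag{2.9}$$

Where the control constraint is inactive, $v_1^*=v_2^*$. Where it is active, (2.8) gives $v_j^*=(c+\lambda_j)\nu$ with $c(t)\ge0$. Hence almost every instant is of one of two kinds:

- *positive*: $b_1,b_2\ge0$ and $b=\max\{b_1,b_2\}$;
- *negative*: $b_1,b_2\le0$ and $b=\min\{b_1,b_2\}$.

If $s$ and $t$ are of the same kind, (2.7) follows by taking maxima or minima in (2.9). If $s$ is positive and $t$ is negative, then $b(t)-b(s)\le0$. If $s$ is negative and $t$ is positive, (2.9) gives $b_j(t)\le\int_s^tk$ and $-b_j(s)\le\int_s^tk$ for both $j$. Again (2.7) follows. □

**Corollary.** If (i)–(iv) hold, and (1.3) and (2.8) hold for all $L>L_0$, then (0.1) is valid for every maximizing sequence for all but countably many $L>L_0$.

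Indeed, a convex function of one variable is differentiable outside a countable set.

## 3. APPLICATION TO PROBLEMS OF BOLZA

Consider

$$\int_0^1[f(t,w(t))+f_2(t,x(t))]\,dt\to\inf\tag{3.1}$$

subj. to

$$\dot x=A(t)x+w,\qquad x(t)\in X(t),\qquad d(t,w(t))\le L\quad\text{a.e.},\qquad x(0)\in\varkappa,$$

with $x(t),w(t)\in\mathbb R^n$. Throughout this section we assume the following.

(i) $A\in L^\infty$, the set $\varkappa$ is convex and compact, and $X(t)$ is closed, convex and measurable in $t$.

(ii) $f,f_2,d$ are finite, measurable in $t$ and convex in the second variable, in which $f,d$ are also differentiable. Moreover, $|f(t,x)|+|f_2(t,x)|\le g_0(t)+c|x|^2$ with $g_0\in L^1$.

(iii) Either the sets $\{d(t,\cdot)\le L\}$ are bounded uniformly in $t$ for each $L$, or $f(t,w)\ge c'|w|^2-g_0(t)$ with $c'>0$.

(iv) Some trajectory $\bar x$ is feasible for the bound $L_0$, and for almost every $t$ the set $X(t)$ contains a ball of fixed positive radius about $\bar x(t)$.

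Take $W=V=L^2$, $Z=\mathbb R^n$, $Y=H^1$, $Dx=\dot x-Ax$, $Px=x(0)$, $G=f_2+\delta_{X(t)}$ and $G_1=0$. The assumptions of Sec. 2 hold, and (iv) gives (S) with $E=L^\infty$.

The function $v^*=\Pi_1^*p^*$ solves $\dot v^*=-A^*v^*-p^*$, $v^*(1)=0$. By (S), $\|p^*\|_1$ is bounded on the set $\{\rho\le1\}$. Consequently

$$\|v^*\|_\infty+\|\dot v^*\|_1\le C\qquad\text{whenever }\rho(p^*)\le1.\tag{3.2}$$

**Proposition 3.1.** Let $L>L_0$, and let one of the following conditions hold.

(a) The alignment condition (2.8) is satisfied.

(b) $X(t)=X$ is constant, the functions $A,f,d,\nabla f,\nabla d$ are continuous in all variables, $f(t,\cdot)$ is strictly convex, and the first alternative of (iii) holds.

If $m$ is differentiable at $L$, every adjoint sequence converges in each $L^q$, $1\le q<\infty$, to the unique Kuhn–Tucker vector. Otherwise some adjoint sequence has no weak limit.

*Proof.* By (3.2), convergence in $L^2$ implies convergence in $L^q$. So case (a) follows from Proposition 2.1. In case (b) we must again verify (2.7).

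We first show that $\hat w$ is continuous on $(0,1)$, by a classical argument (cf. [6], [5]). Let $v^*\in\mathscr K$. By the proof of Proposition 1.1 it is the limit of an adjoint sequence, so by (3.2) it has bounded variation.

Continuity and boundedness give $\min_wd(t,w)\le L_0<L$ for all $t$. The maximizer of $\langle v,w\rangle-F_L(t,w)$ is unique, and it therefore depends continuously on $(t,v)$. Hence $\hat w$ has one-sided limits $w^\pm$ at each $t_0\in(0,1)$, and $v^\pm:=v^*(t_0\pm)\in\partial F_L(t_0,w^\pm)$.

For $\zeta\in X$, apply (2.5) to a piecewise linear $y$ with values in $X$, $y(0)=\hat x(0)$ and $y(t_0)=\zeta$. We obtain $\langle v^+-v^-,\zeta-\hat x(t_0)\rangle\le0$. Choose $\zeta=\hat x(t_0\pm s)$, add the two inequalities, divide by $s$, and let $s\downarrow0$. This gives $\langle v^+-v^-,w^+-w^-\rangle\le0$, and strict convexity yields $w^+=w^-$.

Thus $\nu$ is continuous on $(0,1)$. All multipliers are bounded, because $|\nu|$ is bounded away from zero where the control constraint is active. In the notation of Lemma 2.3,

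$$b_1-b_2=(\lambda_1-\lambda_2)\,\pi,\qquad\text{where }\pi=\langle\nu,y-\hat x\rangle\text{ is continuous.}$$

Take $s<t$ outside a null set which includes the discontinuities of $b_1,b_2$. If $\pi$ has no zero in $[s,t]$, then $b$ is the maximum of $b_1,b_2$ at both points or their minimum at both points. So (2.7) follows from (2.9).

If $\pi(t_0)=0$ for some $t_0\in[s,t]$, then $b_1,b_2$ have the same one-sided limits $l^-\ge l^+$ at $t_0$. Hence $b(t)\le l^++\int_{t_0}^tk$ and $b(s)\ge l^--\int_s^{t_0}k$, which gives (2.7). □

Problem (1.4) satisfies (i)–(iv), as the control $w\equiv-0.9$ shows. Exceptional values of $L$ therefore do occur.

**Remark.** Differentiability of $d$ cannot be omitted from case (b). Let $n=2$, $A=0$, $x(0)=0$, $X=\mathbb R^2$, $0<L<1$ and

$$f=\tfrac12|w|^2,\qquad d=\max\{|w^1|,|w^2|\},\qquad f_2=-2\min\{x^1,x^2\}.$$

Then $\hat w^1=\hat w^2=\min\{L,1-t\}$ and $m'(L)=-(1-L)^2$. Nevertheless, by (1.2), $(1-t+\zeta,\,1-t-\zeta)\in\mathscr K$ for every 1-Lipschitz function $\zeta$ vanishing on $[1-L,1]$.

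We turn to the rate of convergence. The pasting argument of Sec. 2 is replaced by the following estimate.

**Lemma 3.1.** Let $\beta,B,T$ be absolutely continuous real functions on $[0,1]$. Suppose that $T$ and $\eta=T-\beta B$ vanish at both endpoints, and that $\dot T=\kappa\beta+\chi$, where

$$1\le\kappa(t)\le M,\qquad\|\dot\beta\|_1\le M,\qquad\|\dot B\|_2\le M,\qquad\|\eta\|_2+\|\chi\|_1\le\varepsilon,\quad 0<\varepsilon\le1.$$

Then $\|\beta\|_1\le C\sqrt\varepsilon$, where $C$ depends only on $M$.

*Proof.* Put $\omega=1+|\dot B|$, $N=\lceil\varepsilon^{-1/2}\rceil$ and $\sigma=\|\omega\|_1/N$. Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_N$ with $\int_{I_i}\omega=\sigma$. Choose $t_i\in I_i$ with $|\eta(t_i)|\le\sigma^{-1}\int_{I_i}|\eta|\omega$, and put $t_0=0$, $t_{N+1}=1$. A subscript $i$ on a function denotes its value at $t_i$. The Cauchy–Schwarz inequality gives

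$$\sum_i|\eta_i|\le CN\varepsilon.$$

Each interval $J_i=[t_i,t_{i+1}]$ has length at most $2\sigma$, and $B$ varies on it by at most $2\sigma$. Put

$$o_i=\int_{J_i}|\dot\beta|,\qquad\Theta_i=\sigma o_i+\int_{J_i}|\chi|+|\eta_i|+|\eta_{i+1}|.$$

Let $s_i=1$ if $\beta_i\ge0$, and $s_i=-1$ otherwise. We claim that

$$\int_{J_i}|\beta|\le s_{i+1}T_{i+1}-s_iT_i+C\Theta_i.\tag{3.3}$$

Suppose that $s_i=s_{i+1}$. At points of $J_i$ where $s_i\beta<0$ we have $|\beta|\le o_i$. Hence $s_i\kappa\beta\ge|\beta|-(M+1)o_i$ throughout $J_i$, and integrating $s_i\dot T$ gives (3.3).

Suppose that $s_i\ne s_{i+1}$. Then $|\beta|\le o_i$ on $J_i$, so both $\int_{J_i}|\beta|$ and $|T_{i+1}-T_i|$ are at most $C\Theta_i$. In the identity

$$(\beta_{i+1}-\beta_i)B_i=T_{i+1}-T_i-\eta_{i+1}+\eta_i-\beta_{i+1}(B_{i+1}-B_i),$$

the left side has modulus at least $|\beta_iB_i|$, and the right side has modulus at most $C\Theta_i$. Hence $|T_i|+|T_{i+1}|\le C\Theta_i$, and (3.3) follows.

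Summing (3.3) over $i$ gives $\|\beta\|_1\le C(N^{-1}+\varepsilon+N\varepsilon)\le C\sqrt\varepsilon$. □

We need one further assumption, which implies (2.8) and the first alternative of (iii).

(v) The initial state is fixed, $\varkappa=\{x_0\}$, and $d(t,w)=f(t,w)-\ell(t)$. The functions $\ell$, $f(\cdot,0)$ and $\nabla f(\cdot,0)$ are bounded. Uniformly in $t$, the function $f(t,\cdot)$ is strongly convex with modulus $\alpha>0$ and has a Lipschitz gradient.

**Proposition 3.2.** Let (i)–(v) hold, let $L>L_0$, and suppose that

$$m(L+\varepsilon)+m(L-\varepsilon)-2m(L)=O(\varepsilon^2)\quad\text{as }\varepsilon\downarrow0.\tag{3.4}$$

This is the case for almost every $L>L_0$. Then the Kuhn–Tucker vector $\hat v^*$ is unique, and there is a constant $C$ such that

$$\|\Pi_1^*p^*-\hat v^*\|_q\le C\,\rho(p^*)^{1/(4q)}\qquad\text{whenever }\rho(p^*)\le1,\ 1\le q<\infty.\tag{3.5}$$

*Proof.* Condition (3.4) holds wherever the monotone right derivative of $m$ is differentiable, hence a.e. It implies that $m'(L)$ exists, so Proposition 3.1 applies.

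Let $\varepsilon>0$ be small, let $\rho(p_j^*)\le\varepsilon^2$, and put $v_j=\Pi_1^*p_j^*$ for $j=1,2$. We shall prove

$$\|v_2-v_1\|_1\le C\sqrt\varepsilon.\tag{3.6}$$

Letting $p_2^*$ run through a maximizing sequence then gives (3.5) for $q=1$ and small gaps. The remaining cases follow from the uniform bound (3.2). Below, constants do not depend on $\varepsilon$, $p_j^*$ or $t$, and the argument $t$ is omitted.

*Step 1: the vectors $v_1,v_2$ are nearly proportional.* Put

$$R_j=[F_L^*(v_j)+f(\hat w)-\langle v_j,\hat w\rangle]+[G^*(-p_j^*)+G(\hat x)+\langle p_j^*,\hat x\rangle].\tag{3.7}$$

The interchange rule gives $\phi^*(p_j^*)=\int[F_L^*(v_j)+G^*(-p_j^*)]+\langle v_j(0),x_0\rangle$. Integration by parts then yields $\int R_j=\rho(p_j^*)\le\varepsilon^2$.

Let $w_j$ maximize $\langle v_j,w\rangle-F_L(w)$ pointwise. The first bracket in (3.7) is at least $\frac\alpha2|w_j-\hat w|^2$, and the second is nonnegative. So $e=|w_1-w_2|$ satisfies $\|e\|_2\le C\varepsilon$.

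By the multiplier rule, $v_j=\kappa_j\nabla f(w_j)$ with $\kappa_j\ge1$, where $\kappa_j>1$ only if $d(w_j)=L$. The control regions are uniformly bounded and contain points with $d\le L_0$. Hence $|\nabla f|\ge c_0>0$ on $\{d=L\}$. It follows that $\kappa_j\le C$ and

$$M_j:=\max\{c_0,|v_j|\}=\kappa_j\max\{c_0,|\nabla f(w_j)|\}.$$

Put $\beta=M_2/M_1-1$. This function is absolutely continuous, $\beta(1)=0$, and (3.2) gives $\|\beta\|_\infty+\|\dot\beta\|_1\le C$. Since $\nabla f$ is Lipschitz, $|1+\beta-\kappa_2/\kappa_1|\le Ce$. Therefore

$$|\kappa_2-\kappa_1-\kappa_1\beta|+|v_2-(1+\beta)v_1|\le Ce.\tag{3.8}$$

*Step 2: comparison with neighbouring bounds.* Let $(w^\pm,x^\pm)$ be optimal for $L\pm\varepsilon$. The control $\bar w=\frac12(w^++w^-)$ is feasible for $L$. Estimating its cost from both sides by strong convexity, we find

$$m(L)+\tfrac\alpha2\|\bar w-\hat w\|_2^2\le\tfrac12[m(L+\varepsilon)+m(L-\varepsilon)]-\tfrac\alpha8\|w^+-w^-\|_2^2.$$

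By (3.4), and since the initial state is fixed,

$$\|w^\pm-\hat w\|_2+\|x^\pm-\hat x\|_\infty\le C\varepsilon.\tag{3.9}$$

Put $\Delta^\pm=f(w^\pm)-f(\hat w)+f_2(x^\pm)-f_2(\hat x)$. On a bounded set, the convex function $f_2(t,\cdot)$ has Lipschitz constant at most $C(1+\sqrt{g_0(t)})$. To see this, apply the bound in (ii) on the neighbourhood of that set of radius $1+\sqrt{g_0(t)}$. Thus (3.9) gives $\|\Delta^\pm\|_2\le C\varepsilon$.

The functions $b_j^\pm=\langle v_j,x^\pm-\hat x\rangle$ vanish at $0$ and $1$, and

$$\dot b_j^\pm=\langle v_j,w^\pm-\hat w\rangle-\langle p_j^*,x^\pm-\hat x\rangle.$$

As $w_j$ maximizes $\langle v_j,w\rangle-\kappa_jf(w)$ over all of $\mathbb R^n$, we have

$$\langle v_j,w^\pm\rangle-f(w^\pm)\le F_L^*(v_j)+(\kappa_j-1)(f(w^\pm)-f(w_j))\le F_L^*(v_j)\pm\varepsilon(\kappa_j-1).$$

Together with Fenchel's inequality for $G$, this shows that the two functions

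$$R_j+\Delta^\pm\pm\varepsilon(\kappa_j-1)-\dot b_j^\pm$$

are nonnegative. The integral of their sum is $2\rho(p_j^*)+m(L+\varepsilon)+m(L-\varepsilon)-2m(L)\le C\varepsilon^2$. Each of them therefore has $L^1$ norm at most $C\varepsilon^2$. Consequently

$$\dot b_j^+/\varepsilon=\Delta^+/\varepsilon+\kappa_j-1+\chi_j,\qquad\|\chi_j\|_1\le C\varepsilon.\tag{3.10}$$

*Step 3: application of Lemma 3.1.* Put

$$B(t)=\int_0^t(\Delta^+/\varepsilon+\kappa_1-1),\qquad T=(b_2^+-b_1^+)/\varepsilon.$$

Then $\|\dot B\|_2\le C$, and (3.10) gives $\|b_1^+/\varepsilon-B\|_\infty\le C\varepsilon$. By (3.8) and (3.10), $\dot T=\kappa_1\beta+\chi$ with $\|\chi\|_1\le C\varepsilon$. Further,

$$\eta=T-\beta B=\big\langle v_2-(1+\beta)v_1,\ (x^+-\hat x)/\varepsilon\big\rangle+\beta\,(b_1^+/\varepsilon-B),$$

so $\|\eta\|_2\le C\varepsilon$ by (3.8) and (3.9). The function $T$ vanishes at both endpoints. So does $\eta$, since $B(0)=0$ and $\beta(1)=0$. Lemma 3.1 gives $\|\beta\|_1\le C\sqrt\varepsilon$, and (3.6) follows from (3.8). □

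The exponents cannot be improved by discarding more values of $L$.

**Proposition 3.3.** There is a problem (3.1) with $n=2$ which satisfies (i)–(v) for every $L_0>0$ and (3.4) for every $L\in(0,2)$, and which has the following property. For every $L\in(0,2)$ and every $q\in[1,\infty)$, estimate (3.5) fails with any exponent larger than $1/(4q)$.

*Proof.* Let $A=0$, $x_0=0$ and $f=d=\frac12|w|^2$. We first construct a plane curve $\gamma$ with unit speed. On $[0,\frac12]$ it runs along the lower semicircle from $(0,0)$ to $(1/\pi,0)$. It then follows the circle $|x|=1/\pi$ counterclockwise, with the following modifications.

For $k\ge3$ put $\tau_k=2^{-k^2}$. Choose disjoint closed arcs of that circle, of angles $\tau_k$, with polar angles in $(0,\pi/4)$. Replace the $k$-th arc by the two tangent segments at its ends. Then round off their common corner by a circular arc of length $2^k\tau_k^2$ tangent to both. The remaining straight pieces have length at least $c\tau_k$.

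The $k$-th rounding contributes $2^{-k}$ to $\int|\ddot\gamma|^2$, so $\gamma\in H^2$. Let $s_k<s_k'<s_k''$ be the times at which $\gamma$ enters, passes the middle of, and leaves the $k$-th modified part.

For $t\ge\frac12$, let $\gamma^\perp(t)$ be the unit vector obtained by rotating $\gamma/|\gamma|$ through $\pi/2$. We have $\dot\gamma=\gamma^\perp$ at $s_k$, $s_k''$ and $1$, and by symmetry also at $s_k'$. Let $\Lambda$ be the nonincreasing pure jump function with $\Lambda(1)=3$ which drops by $2^{-k}$ at $s_k$ and at $s_k''$. Define

$$f_2(t,x)=\langle\Lambda(t)\ddot\gamma(t),x\rangle,\qquad X(t)=\begin{cases}\mathbb R^2,&t<\frac12,\\ \{x\mid\langle\gamma^\perp(t),x\rangle\ge0\},&t\ge\frac12.\end{cases}$$

Assumption (ii) holds because $\ddot\gamma\in L^2$. For $t\ge\frac12$ the polar angle of $\gamma$ lies in $[0,\pi/2]$. Hence $\bar x(t)=\delta t\,(-1,1)$, with small $\delta>0$, verifies (iv).

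Put $\hat x=\sqrt{2L}\,\gamma$, $\hat w=\sqrt{2L}\,\dot\gamma$ and $\hat v^*=\Lambda\dot\gamma$. Let $z_k$ equal $2^{-k}\dot\gamma(s_k)$ on $(s_k,s_k')$, equal $-2^{-k}\dot\gamma(s_k'')$ on $(s_k',s_k'')$, and vanish elsewhere. Adding $z_k$ to $\hat v^*$ cancels the jumps at $s_k$ and $s_k''$. It creates the jump $-2^{1-k}\cos(\tau_k/2)\,\gamma^\perp$ at $s_k'$. Thus each of the functions $v=\hat v^*$ and $v=\hat v^*+z_k$ has a.e. the form

$$v(t)=-\int_t^1\Lambda\ddot\gamma\,ds+\int_{(t,1]}\gamma^\perp\,d\mu,$$

where $\mu$ is a finite nonnegative measure on $[\frac12,1]$.

Approximate $\mu$ weakly by bounded nonnegative densities $\mu_i$ on this interval, and put $p_i^*=-\Lambda\ddot\gamma+\mu_i\gamma^\perp$. Then $\Pi_1^*p_i^*\to v$ boundedly a.e. The second bracket of (3.7) vanishes, since $\hat x(t)$ minimizes $\langle\gamma^\perp(t),x\rangle$ over $X(t)$. Moreover, $\langle v,\dot\gamma\rangle\ge2>\sqrt{2L}$. Therefore the sum of $\phi^*(p_i^*)$ and the cost of $(\hat w,\hat x)$ tends to

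$$\sqrt{2L}\int_0^1(|v|-\langle v,\dot\gamma\rangle)\,dt.\tag{3.11}$$

For $v=\hat v^*$ this is zero. Hence $\hat x$ is optimal and $\hat v^*\in\mathscr K$. In particular $m(L)=L+\text{const}\cdot\sqrt{L}$ on $(0,2)$, so (3.4) holds and $\hat v^*$ is the only Kuhn–Tucker vector.

For $v=\hat v^*+z_k$, the component of $v$ orthogonal to $\dot\gamma$ vanishes outside the $k$-th rounding and is at most $2^{-k}\tau_k$ on it. Thus (3.11) is at most $4^{-k}\tau_k^2\cdot2^k\tau_k^2<\tau_k^4$. Taking $i$ large, we obtain for each $k$ an element $p^*\in L^2$ with

$$\rho(p^*)\le\tau_k^4,\qquad\|\Pi_1^*p^*-\hat v^*\|_q\ge\tfrac12\|z_k\|_q\ge c\,2^{-k}\tau_k^{1/q}.$$

For every $\vartheta>1/(4q)$ we have $2^{-k}\tau_k^{1/q-4\vartheta}\to\infty$, which proves the assertion. □

On the unmodified arcs of the circle, both constraints in this example are active and their normals are parallel. So the independence condition of [6] fails for every $L\in(0,2)$, while Propositions 3.1 and 3.2 apply.

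## 4. AN EXAMPLE WITH A PARABOLIC SYSTEM

We add a control bound to the problem of [12, Sec. 4]. Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded smooth domain, and let $Q=(0,1)\times\Omega$. Let $A$ be a symmetric, uniformly elliptic operator $\sum\partial_i(a_{ij}\partial_j\,\cdot)$ with coefficients Lipschitz on $Q$. Given $c_1,c_2>0$, $\tilde x\in L^2(\Omega)$ and a strictly positive function $y_{\max}\in C(\bar Q)$, consider

$$\tfrac12\|w\|^2_{L^2(Q)}+\tfrac{c_1}2\|y\|^2_{L^2(Q)}+\tfrac{c_2}2\|y(1)-\tilde x\|^2_{L^2(\Omega)}\to\inf\tag{4.1}$$

subj. to

$$\partial_ty=Ay+w,\quad y(0)=0,\quad y|_{(0,1)\times\partial\Omega}=0,\quad y\le y_{\max},\quad\tfrac12\|w(t)\|^2_{L^2(\Omega)}\le L\ \text{ a.e.}$$

Take $V=L^2(Q)\times L^2(\Omega)$, and identify a trajectory $y$ with the pair $(y,y(1))$. For $p^*=(p_1^*,p_2^*)$, the function $v^*=\Pi_1^*p^*$ is the weak solution of

$$\partial_tv^*+Av^*=-p_1^*,\qquad v^*(1)=p_2^*,\qquad v^*|_{(0,1)\times\partial\Omega}=0.$$

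**Proposition 4.1.** Let $L>0$, $1<q\le2$ and $q<4/n$. All adjoint sequences of (4.1) converge in the norm of $L^q(0,1;L^2(\Omega))$ if and only if the optimal value is differentiable at $L$. In particular, they do so for all but countably many $L>0$.

*Proof.* Let $r$ be the exponent conjugate to $q$, so that $r\ge2$ and $1/r+n/4<1$. Take $H=L^2(\Omega)$, $W=L^r(0,1;H)$, $Z=\{0\}$ and $Y=\Pi_1W$, with the norm carried over from $W$. Then $Y\subset C([0,1];H)$, and $D=\partial_t-A$ satisfies (2.1).

Put $f=d=\frac12\|\cdot\|_H^2$. Let $G$ and $G_1$ be the two state costs plus the indicators of the state bound. The assumptions of Sec. 2 hold with $L_0=0$, and so does (2.8).

For right-hand sides in $L^r(0,1;L^2(\Omega))$ with $1/r+n/4<1$, the solution with zero initial and boundary data is Hölder continuous on $\bar Q$, with Hölder norm at most $C\|w\|_W$ [9, Ch. III, Thms. 7.1 and 10.1]. So $\Pi_1:W\to C(\bar Q)$ is compact. Since $\min y_{\max}>0$, the control $w=0$ shows that $\phi$ is bounded above near $0$ in $C(\bar Q)$. Thus (S) holds with $E=C(\bar Q)$, and Proposition 2.1 applies. □

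## CONCLUSION

For stable evolution problems with one smooth control constraint aligned with the cost, convergence of the dual scheme is decided by the differentiability of a single convex function of one real variable. This replaces strict convexity of the dual cost by a necessary and sufficient condition, which fails for at most countably many control bounds. For problems of Bolza satisfying (i)–(v) of Sec. 3, the $L^q$ error is of order $\rho^{1/(4q)}$ for almost every bound, and no larger exponent is valid in that class. The examples show that exceptional bounds occur and that the criterion can fail for control regions with corners. We have not obtained rates in case (b) of Proposition 3.1 or for the parabolic problem.
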